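\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\operatorname{av}}

\title{Sharp limits for core-periphery detection in multiplex networks with noise layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiplex network may exhibit a common core in some of its layers while the others are uninformative or misleading.
We determine how much of this structure a polynomial-time algorithm can recover when the informative layers are an unknown constant fraction and the noise layers are arbitrary.
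Quality is measured by the QUBO score in its form for sparse layers, which differs from the usual score by at most the edge density.
A randomised semidefinite method returns a list of $\exp(O(\varepsilon^{-4}))$ cores that competes with every core in all but an $\varepsilon$ fraction of the layers: where that core has score $\tau>1/4$, a listed core has score at least $\Gamma(\tau)-\varepsilon$, with $\Gamma(\tau)=(2\sqrt\tau-1)/(3-2\sqrt\tau)$.
Improving this curve at any point, on any constant fraction of the layers, is NP-hard, even if half of the layers are informative.
We also locate the detection threshold exactly.
If a fraction $\gamma$ of the layers share a core of score $\tau$, then a core with constant positive score in a constant fraction of the layers can be found in randomised polynomial time when $4\gamma\tau>\min\{\gamma,1-\gamma\}$, and finding one is NP-hard otherwise.
\end{abstract}

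\section{Introduction}\label{sec:intro}

In the ideal core-periphery pattern of Borgatti and Everett \cite{BE}, two nodes are adjacent exactly when one of them lies in the core.
The agreement of a network with this pattern can be measured by the QUBO score \cite{HHT,BST}: the fraction of edges that touch the core minus the fraction of non-edges that touch it.
The ideal pattern has score $1$, and a core chosen without looking at the network has expected score close to $0$.

In a multiplex network, a core need not be visible in every layer.
Battiston et al.\ \cite{Bat} combine the layers with weights that are fixed in advance.
Bergermann, Stoll and Tudisco \cite{BST} extend the nonlinear spectral method of Tudisco and Higham \cite{TH} so that the layer weights are learned together with the core, see also \cite{BT}.
In their experiments, the learned weights suppress a random noise layer and raise the multiplex QUBO score considerably.
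Their convergence theory concerns a continuous surrogate objective.
It leaves open which scores can be guaranteed, by their method or any other, when the informative layers have to be found among noise layers.

For fixed layer weights, maximising the score is a quadratic program in binary variables, to which the rounding of Charikar and Wirth \cite{CW} applies.
Simultaneous approximation of a bounded number of constraint satisfaction instances is studied in \cite{BKS}.
Neither setting involves selecting an unknown subset from a large collection of layers.

In this work, we solve that problem in the worst case.
The noise layers are arbitrary, and we use a form of the score that agrees with the QUBO score up to the edge density of the layer.
The answer is governed by the function
\begin{equation}\label{eq:Gamma}
\Gamma(\tau)=\begin{cases}0,&\tau\le 1/4,\\[.3em] \dfrac{2\sqrt\tau-1}{3-2\sqrt\tau},&1/4\le\tau\le1.\end{cases}
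\end{equation}
Theorem~\ref{thm:list} gives a randomised polynomial-time method that recovers score $\Gamma(\tau)-\varepsilon$ in almost all informative layers, using a list of cores whose length does not depend on the size of the network.
The curve is the same for every constant fraction of informative layers, however small.
Theorem~\ref{thm:hard} shows that it is NP-hard to do better, already when this fraction is one half.
Theorem~\ref{thm:threshold} determines all pairs of score and informative fraction for which some common structure can be found efficiently.
In particular, unless the informative layers form a majority, their core must have score above $1/4$.
For comparison, the best multiplex scores reported for the seven empirical multiplex networks in \cite{BST} lie between $0.48$ and $0.86$.

The proofs build on several known ideas.
Returning a short list when most of the data may be corrupted comes from list-decodable learning \cite{CSV}.
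Our algorithm assigns a vector to each layer and exploits large Gaussian projections, as Charikar, Makarychev and Makarychev \cite{CMM} do for clauses.
It then uses the half-integrality of the vertex cover relaxation \cite{NT}.
Our reduction uses H{\aa}stad's long code analysis \cite{Has} and dummy coordinates in the manner of Feige and Kilian \cite{FK}.
It is guided by the principle that pairwise independence causes hardness \cite{AM,Chan}, and it does not rely on the Unique Games Conjecture.
To our knowledge, the curve \eqref{eq:Gamma}, its optimality and the detection threshold are new.

Section~\ref{sec:problem} defines the score and the detection problem.
Section~\ref{sec:method} presents the relaxation and its guarantee, and Section~\ref{sec:algorithm} gives the algorithm.
Section~\ref{sec:limits} states the matching lower bound and the threshold.
The proofs are in Appendices~\ref{app:list}--\ref{app:threshold}.

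\section{Problem formulation}\label{sec:problem}

A multiplex network consists of $L$ symmetric matrices $\bm A^{(k)}\in\{0,1\}^{n\times n}$ with zero diagonal, each with at least one edge.
We write $[L]=\{1,\dots,L\}$, $t_+=\max\{t,0\}$ and $\av(\bm x)=\frac1n\sum_i x_i$.
Layer $k$ has $n_1^{(k)}=\sum_{i,j}A^{(k)}_{ij}$ nonzero entries and density $\delta_k=n_1^{(k)}/n^2$.
The average over its ordered edges is denoted by
\[
\E_k[F(i,j)]=\frac{1}{n_1^{(k)}}\sum_{i,j=1}^nA^{(k)}_{ij}F(i,j).
\]
We encode a core by the indicator vector $\bm y\in\{0,1\}^n$ of its \emph{periphery}, and refer to $\bm y$ itself as a core.
Its \emph{score} in layer $k$ is
\begin{equation}\label{eq:score}
\phi_k(\bm y)=\av(\bm y)^2-\E_k[y_iy_j]\in[-1,1].
\end{equation}
This is the fraction of edges touching the core minus the fraction of all ordered pairs touching it.
The same formula defines $\phi_k$ as a quadratic form on $\R^n$.

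With $n_2^{(k)}=n^2-n_1^{(k)}$, the QUBO score of layer $k$ in the elementwise form of \cite{BST} is
\[
\sum_{i,j=1}^n\Bigg(\frac{A_{ij}^{(k)}}{n_1^{(k)}}-\frac{1-A^{(k)}_{ij}}{n_2^{(k)}}\Bigg)(1-y_iy_j)=\frac{\phi_k(\bm y)}{1-\delta_k}.
\]
It lies in $[-1,1]$ and therefore differs from $\phi_k(\bm y)$ by at most $\delta_k$.
Our algorithmic results hold for $\phi_k$ in all networks, and hence for the QUBO score up to an error $O(\max_k\delta_k)$.
Our hard instances have arbitrarily small density, so the lower bounds hold for both scores.

The multiplex score for layer weights $\bm c\ge0$ with $\|\bm c\|_1=1$ is $\sum_kc_k\phi_k(\bm y)$.
Maximising it over all such $\bm c$ selects a single layer, so the weights must be spread out if they are to describe common structure.
Suppose that $\|\bm c\|_q\le CL^{1/q-1}$ for constants $C$ and $q>1$, and that the multiplex score is at least $\tau>0$.
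Then the layers with $\phi_k(\bm y)\ge\tau-\varepsilon$ carry weight at least $\varepsilon/2$ for $\varepsilon\in(0,1)$.
By H\"older's inequality they form a constant fraction of all layers.
Conversely, uniform weights on a constant fraction of the layers are spread out in this sense.

We therefore say that a network \emph{has a $(\tau,\gamma)$-core} if some $\bm y\in\{0,1\}^n$ satisfies $\phi_k(\bm y)\ge\tau$ for at least $\gamma L$ layers $k$.
These layers are called informative.
They are not known to the algorithm, and nothing is assumed about the others.
Throughout, $\tau$, $\gamma$ and the accuracy parameters are constants, while $n$ and $L$ are part of the input.

\section{Semidefinite method for multiplex networks}\label{sec:method}

For $\bm x\in[0,1]^n$, define the fractional score
\begin{equation}\label{eq:Lambda}
\Lambda_k(\bm x)=\av(\bm x)^2-\E_k[(x_i+x_j-1)_+].
\end{equation}
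It equals $\phi_k$ on binary vectors.
The vector $\frac12\bm 1$ has fractional score $1/4$ in every layer, which is the origin of the value $1/4$ in our results.

Let $K\subseteq[L]$ and $\ell\in\{0,\frac1n,\dots,1\}$.
The program $\mathrm{SDP}(K,\tau,\gamma,\ell)$ asks for vectors $\bm v_i$, $i\in[n]$, and $\bm w_k$, $k\in K$, of Euclidean norm at most $1$ such that, with $z_k=\|\bm w_k\|^2$, we have $\sum_{k\in K}z_k\ge\gamma L$ and, for all $k\in K$,
\begin{equation}\label{eq:sdp}
\begin{gathered}
0\le\langle\bm v_i,\bm w_k\rangle\le z_k\quad(i\in[n]),\qquad \frac1n\sum_{i=1}^n\langle\bm v_i,\bm w_k\rangle=\ell z_k,\\
\E_k\big[(\langle\bm v_i+\bm v_j,\bm w_k\rangle-z_k)_+\big]\le(\ell^2-\tau)z_k .
\end{gathered}
\end{equation}
This is a semidefinite program in the Gram matrix of the vectors.
If a core $\bm y$ has score at least $\tau$ in $\gamma L$ layers of $K$, then the program is feasible for $\ell=\av(\bm y)$.
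Indeed, take the scalars $\bm v_i=y_i$, and let $\bm w_k$ be $1$ on those layers and $0$ elsewhere.

When $z_k>0$, the constraints say that the vector $\bm x^{(k)}$ with entries $\langle\bm v_i,\bm w_k\rangle/z_k$ lies in $[0,1]^n$ and satisfies $\Lambda_k(\bm x^{(k)})\ge\tau$.
Thus each layer receives its own fractional core.
The main observation is that one Gaussian projection of the $\bm v_i$ approximates $\bm x^{(k)}$, on the nodes that matter to layer $k$, with probability bounded below independently of $n$ and $L$ whenever $z_k\ge\gamma/2$.
Hence some projection serves a constant fraction of the layers at once.
Rounding it and repeating on the remaining layers gives our first result, proved in Appendix~\ref{app:list}.

\begin{theorem}\label{thm:list}
Fix $\varepsilon\in(0,1)$.
On every multiplex network, Algorithm~\ref{alg} runs in expected polynomial time and returns a list $\mathcal Y\subseteq\{0,1\}^n$ of size $\exp(O(\varepsilon^{-4}))$ with the following property.
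For every core $\bm y\in\{0,1\}^n$, the inequality
\begin{equation}\label{eq:guarantee}
\max_{\bm y'\in\mathcal Y}\phi_k(\bm y')\ \ge\ \Gamma(\phi_k(\bm y))-\varepsilon
\end{equation}
holds for all but at most $\varepsilon L$ layers $k$.
\end{theorem}

For example, $\Gamma(0.5)\approx0.26$, $\Gamma(0.8)\approx0.65$ and $\Gamma(1-t)=1-2t+O(t^2)$.
The theorem also certifies noise layers.
Given $\tau>1/4$, assign each layer to a listed core that scores at least $\Gamma(\tau)-\varepsilon$ in it, if there is one, and declare the remaining layers to be noise.
Then no core at all has score at least $\tau$ in more than $\varepsilon L$ of the layers declared to be noise.

\section{Algorithm}\label{sec:algorithm}

Given a solution of \eqref{eq:sdp} and parameters $\sigma\in[1/4,1]$ and $\eta\in(0,1)$, the procedure $\textsc{Round}(\sigma,\eta)$ has three steps.
\begin{enumerate}
\item Draw a standard Gaussian vector $\bm g$, and let $x_i$ be the point of $[0,1]$ nearest to $\eta\langle\bm g,\bm v_i\rangle$.
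\item Draw $\theta$ uniformly from $(0,\frac12)$. Set $h_i=0$ if $x_i<\theta$, $h_i=1$ if $x_i>1-\theta$, and $h_i=\frac12$ otherwise.
\item Put $u=2\sqrt\sigma-1$ and $b=(1-u)/(2-u)$. Set $r_i=b$ if $h_i=\frac12$, and $r_i=h_i$ otherwise. Return independent Bernoulli variables $y'_i$ with means $r_i$.
\end{enumerate}
Algorithm~\ref{alg} applies this procedure along a grid of target scores, with
\begin{equation}\label{eq:beta}
\beta=\frac{\gamma\eta^2}{30}\exp\Big(-\frac{2}{\gamma\eta^2}\Big).
\end{equation}

\begin{algorithm}[t]
\caption{Core-periphery detection with arbitrary noise layers.}\label{alg}
\textbf{Input:} layers $\bm A^{(1)},\dots,\bm A^{(L)}$ and accuracy $\varepsilon\in(0,1)$.
\begin{algorithmic}[1]
\State Set $\eta=\varepsilon/21$, $\gamma=\varepsilon\eta$, $\mathcal Y=\{\bm 0\}$, and define $\beta$ by \eqref{eq:beta}.
\For{$\sigma=\frac14,\frac14+\eta,\frac14+2\eta,\dots$ with $\sigma+9\eta\le1$}
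\State $K=[L]$
\While{$\mathrm{SDP}(K,\sigma+9\eta,\gamma,\ell)$ has a solution for some $\ell\in\{0,\frac1n,\dots,1\}$}
\Repeat
\State $\bm y'=\textsc{Round}(\sigma,\eta)$ and $K'=\{k\in K:\phi_k(\bm y')\ge\Gamma(\sigma)-\eta\}$
\Until{$|K'|\ge\beta L/2$}
\State Add $\bm y'$ to $\mathcal Y$ and replace $K$ by $K\setminus K'$.
\EndWhile
\EndFor
\end{algorithmic}
\textbf{Output:} the list $\mathcal Y$.
\end{algorithm}

As is customary, we write as if semidefinite programs were solved exactly.
A solver with accuracy $\zeta$ either certifies infeasibility or returns vectors that violate the constraints by at most $\zeta$.
After clipping $\bm x^{(k)}$ to $[0,1]^n$, this changes the estimates of Appendix~\ref{app:list} by $O(\zeta/\gamma)$, which only affects the constants.

\section{Optimality and the detection threshold}\label{sec:limits}

The next result, proved in Appendix~\ref{app:hard}, shows that the curve $\Gamma$ cannot be raised anywhere.

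\begin{theorem}\label{thm:hard}
Fix $\tau\in(0,1)$ and $\varepsilon>0$.
Given a multiplex network whose layers have density at most $\varepsilon$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] the network has a $(\tau,\frac12)$-core;
\item[(ii)] the network has no $(\Gamma(\tau)+\varepsilon,\varepsilon)$-core.
\end{itemize}
\end{theorem}

If a list of bounded size achieves some score in a constant fraction of the layers, then so does one of its members.
Hence, unless $\mathrm{NP}=\mathrm{RP}$, no nondecreasing function that exceeds $\Gamma$ at a point of $(0,1)$ can replace $\Gamma$ in \eqref{eq:guarantee}, whatever bound in terms of $\varepsilon$ is allowed for the size of the list.
For each $\gamma\in(0,\frac12]$, the supremum of the scores that can be guaranteed on a constant fraction of the layers, given a $(\tau,\gamma)$-core, is therefore exactly $\Gamma(\tau)$.

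When the informative layers form a majority, weaker cores become detectable.
The following theorem covers all parameters, including the boundary.
Its proof is in Appendix~\ref{app:threshold}.

\begin{theorem}\label{thm:threshold}
Fix $\tau\in(0,1)$ and $\gamma\in(0,1]$, and put
\[
\Delta=\gamma\tau-\tfrac14\min\{\gamma,1-\gamma\}.
\]
\begin{itemize}
\item[(a)] If $\Delta>0$, there is a randomised algorithm that, given a network with a $(\tau,\gamma)$-core, finds an $(\varepsilon,\varepsilon)$-core with $\varepsilon=\Delta^3/6400$ in expected polynomial time.
\item[(b)] If $\Delta\le0$, then for every $\varepsilon>0$ it is NP-hard to distinguish networks with a $(\tau,\gamma)$-core from networks with no $(\varepsilon,\varepsilon)$-core, even if all layers have density at most $\varepsilon$.
\end{itemize}
\end{theorem}

Equivalently, detection is hard on the region where $\tau\le1/4$ and $\gamma\le1/(1+4\tau)$, and it is tractable everywhere else.

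\begin{remark}\rm
Equal layer weights do not reach this threshold.
Fix a periphery containing a fraction $p$ of the nodes.
Let a fraction $1-p^2$ of the layers spread their edge weight uniformly over the ordered pairs touching the core, and let the others spread it uniformly over the ordered pairs in the periphery.
This weighted network has a $(p^2,1-p^2)$-core, but the average of the layer scores is identically zero.
Lemma~\ref{lem:binary} makes the layers binary and sparse with arbitrarily small error.
So with equal weights a core of score $\tau$ can be invisible up to $\gamma=1-\tau$, whereas every $\gamma>0$ suffices in Theorem~\ref{thm:threshold} once $\tau>1/4$.
\end{remark}

\section{Conclusion}

We determined the optimal score that can be recovered efficiently from a common core of sparse layers when at least half of the layers may be arbitrary noise, and the exact threshold for finding any common structure.
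These are worst-case statements.
They do not limit what can be done against random noise, and the listed cores need not be close to the hidden core as sets of nodes.

Algorithm~\ref{alg} is not meant for practical use, since its list size and running time are exponential in a power of $1/\varepsilon$.
It remains open whether polynomial dependence is possible, and whether a nonlinear spectral iteration such as that of \cite{BST} can attain $\Gamma$.
For $\gamma>1/2$ we know when the optimal recoverable score is positive, but not its value.

\appendix

\section{Proof of Theorem~\ref{thm:list}}\label{app:list}

We use two elementary facts.
First, if a random variable $Z\le1$ has $\E Z\ge m$, then
\begin{equation}\label{eq:revmarkov}
\Pr(Z\ge m-\eta)\ge\frac{\eta}{1-m+\eta}\qquad(\eta>0).
\end{equation}
Second, if $\bm y'$ has independent Bernoulli entries with mean vector $\bm r$, then
\begin{equation}\label{eq:indep}
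\E\,\phi_k(\bm y')\ge\phi_k(\bm r),
\end{equation}
because the layers have no self-edges and $\E\av(\bm y')^2\ge\av(\bm r)^2$.
The next three lemmas analyse the three steps of \textsc{Round}.

\begin{lemma}\label{lem:gauss}
Consider a solution of $\mathrm{SDP}(K,\tau,\gamma,\ell)$ and a layer $k\in K$ with $z_k\ge\gamma/2$.
There is an event $\mathcal E_k$, determined by $\bm g$, such that
\[
\Pr(\mathcal E_k)\ge\frac{1}{e\sqrt{2\pi}}\exp\Big(-\frac2{\gamma\eta^2}\Big)
\qquad\text{and}\qquad
\E[\Lambda_k(\bm x)\mid\mathcal E_k]\ge\tau-8\eta .
\]
\end{lemma}

\begin{proof}
The variable $\xi=\langle\bm g,\bm w_k\rangle/\sqrt{z_k}$ is standard normal.
Put $T=1/(\eta\sqrt{z_k})$ and $\mathcal E_k=\{T\le\xi\le T+1\}$.
The probability bound follows from $(T+1)^2/2\le T^2+1$ and $T^2\le2/(\gamma\eta^2)$.

Write $\bm v_i=x_i^{(k)}\bm w_k+\bm v_i^\perp$, where $\bm v_i^\perp$ is orthogonal to $\bm w_k$. Then
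\[
\eta\langle\bm g,\bm v_i\rangle=\eta\sqrt{z_k}\,\xi\,x_i^{(k)}+\eta\langle\bm g,\bm v_i^\perp\rangle .
\]
On $\mathcal E_k$, the factor $\eta\sqrt{z_k}\,\xi$ lies in $[1,1+\eta]$.
The last term is independent of $\xi$ and has standard deviation at most $\eta$.
Clipping to $[0,1]$ does not increase the distance to $x_i^{(k)}\in[0,1]$, so
\[
\E\big[\,|x_i-x_i^{(k)}|\ \big|\ \mathcal E_k\big]\le2\eta\qquad\text{for every }i.
\]
By \eqref{eq:Lambda},
\[
|\Lambda_k(\bm x)-\Lambda_k(\bm x^{(k)})|\le\frac2n\sum_i|x_i-x_i^{(k)}|+2\,\E_k\big[|x_i-x_i^{(k)}|\big].
\]
The conditional expectation of the right side is at most $8\eta$, and $\Lambda_k(\bm x^{(k)})\ge\tau$.
\end{proof}

\begin{lemma}\label{lem:half}
For every $\bm x\in[0,1]^n$ and every layer $k$, we have $\E_\theta\Lambda_k(\bm h)\ge\Lambda_k(\bm x)$.
\end{lemma}

\begin{proof}
Write $h_i=H_\theta(x_i)$.
The map $H_\theta$ is nondecreasing, and $H_\theta(1-x)=1-H_\theta(x)$.
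For $x\le\frac12$ we have $\E_\theta H_\theta(x)=\frac12\Pr(\theta\le x)=x$, and by symmetry the same holds for $x\ge\frac12$.
Jensen's inequality gives $\E_\theta\av(\bm h)^2\ge\av(\bm x)^2$.

If $x_i+x_j\le1$, then $h_i+h_j\le1$ for all $\theta$.
If $x_i+x_j\ge1$, then $h_i+h_j\ge1$ for all $\theta$.
In both cases $\E_\theta(h_i+h_j-1)_+=(x_i+x_j-1)_+$.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $\sigma\in[\frac14,1]$ and $\bm h\in\{0,\frac12,1\}^n$.
If $\Lambda_k(\bm h)\ge\sigma$, then $\phi_k(\bm r)\ge\Gamma(\sigma)$.
\end{lemma}

\begin{proof}
We have $0\le b\le\frac12$.
Checking the possible values of $h_i$ and $h_j$ gives
\[
r_i\ge b+(1-b)(2h_i-1),\qquad r_ir_j\le b^2+(1-b^2)(h_i+h_j-1)_+ ;
\]
the case $(h_i,h_j)=(1,\frac12)$ of the second inequality is $b\le(1+b^2)/2$.
Put $t=2\av(\bm h)-1$.
The hypothesis gives $\av(\bm h)\ge\sqrt\sigma$, so $t\ge u\ge0$.
It also gives $\E_k[(h_i+h_j-1)_+]\le(1+t)^2/4-\sigma$.
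Hence $\phi_k(\bm r)\ge F(t)$, where
\[
F(t)=\big(b+(1-b)t\big)^2-b^2-(1-b^2)\Big(\frac{(1+t)^2}{4}-\sigma\Big).
\]
For $t\ge u$, since $3-5b>0$,
\[
F'(t)=\frac{1-b}{2}\big(3b-1+(3-5b)t\big)\ge F'(u)=\frac{1-b}{2}\cdot\frac{1-u+2u^2}{2-u}>0 .
\]
Finally, $b+(1-b)u=1/(2-u)$ and $(1+u)^2/4=\sigma$. Therefore
\[
F(t)\ge F(u)=\frac{1-(1-u)^2}{(2-u)^2}=\frac{u}{2-u}=\Gamma(\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Consider one pass of the while loop.
Since $z_k\le1$ and $\sum_{k\in K}z_k\ge\gamma L$, at least $\gamma L/2$ layers of $K$ have $z_k\ge\gamma/2$.
Fix such a layer.
Lemmas~\ref{lem:gauss} and~\ref{lem:half} give $\E[\Lambda_k(\bm h)\mid\mathcal E_k]\ge\sigma+\eta$.
By \eqref{eq:revmarkov}, we have $\Lambda_k(\bm h)\ge\sigma$ with conditional probability at least $\eta$.
Given any such $\bm h$, Lemma~\ref{lem:curve}, \eqref{eq:indep} and \eqref{eq:revmarkov} show that $\phi_k(\bm y')\ge\Gamma(\sigma)-\eta$ with probability at least $\eta/2$.
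As $4e\sqrt{2\pi}<30$, we obtain $\E|K'|\ge\beta L$.

Each trial of the inner loop thus succeeds with probability at least $\beta/2$.
There are at most $2/\beta$ passes for each $\sigma$, and at most $1/\eta$ values of $\sigma$.
So the expected running time is polynomial, and
\[
|\mathcal Y|\le1+\frac{2}{\beta\eta}=\exp(O(\varepsilon^{-4})).
\]

Now fix any core $\bm y$, and let $K_\sigma$ be the set $K$ when the while loop for $\sigma$ ends.
Call a layer $k$ exceptional if $k\in K_\sigma$ and $\phi_k(\bm y)\ge\sigma+9\eta$ for some $\sigma$.
The program is infeasible for $K_\sigma$, so each $\sigma$ contributes fewer than $\gamma L$ exceptional layers.
Their total number is at most $\gamma L/\eta=\varepsilon L$.

The function $\Gamma$ is nondecreasing and $2$-Lipschitz, since
\[
\Gamma'(\tau)=\frac{2}{\sqrt\tau\,(3-2\sqrt\tau)^2}\in[1,2]\qquad\text{for }\tau\in(\tfrac14,1).
\]
Let $k$ be a layer that is not exceptional, and put $s=\phi_k(\bm y)$.
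If $s<\frac14+9\eta$, then $\Gamma(s)\le18\eta<\varepsilon$, and the listed vector $\bm0$, which has score $0$, gives \eqref{eq:guarantee}.
Otherwise, take the largest grid value $\sigma$ with $\sigma+9\eta\le s$.
Then $\sigma>s-10\eta$ and $k\notin K_\sigma$.
Hence some listed core has score at least $\Gamma(\sigma)-\eta\ge\Gamma(s)-21\eta=\Gamma(s)-\varepsilon$ in layer $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Both of our hardness results follow from one reduction.

\begin{proposition}\label{prop:reduction}
Let $\gamma\in[\frac12,1)$ and $u,\zeta\in(0,1)$ be rational.
For multiplex networks whose layers have density at most $\zeta$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] the network has a $\big(\frac{(1+u)^2}{4}-\frac{2\gamma-1}{4\gamma}-\zeta,\ \gamma\big)$-core;
\item[(ii)] the network has no $\big(\frac{u}{2-u}+\zeta,\ \zeta\big)$-core.
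\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $u/(2-u)=\Gamma((1+u)^2/4)$, there is a rational $u\in(0,1)$ with $(1+u)^2/4>\tau$ and $u/(2-u)<\Gamma(\tau)+\varepsilon$.
Apply Proposition~\ref{prop:reduction} with this $u$, with $\gamma=\frac12$, and with $\zeta$ sufficiently small.
\end{proof}

We reduce from Label Cover.
An instance is a biregular bipartite multigraph on $U\cup V$ with a map $\pi_e:[R]\to[R']$ for each edge $e$.
A labelling $\lambda$ assigns elements of $[R']$ to $U$ and elements of $[R]$ to $V$.
It satisfies $e=(a,v)$ if $\pi_e(\lambda(v))=\lambda(a)$.
The value of the instance is the largest fraction of edges satisfied by a labelling.
We use the following consequence of the PCP and parallel repetition theorems \cite{ALMSS,Raz}, with regularity as in \cite{Fei}:
\emph{for every $\nu>0$ there are constants $R,R'$ such that it is NP-hard to distinguish instances of value $1$ from instances of value at most $\nu$.}

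Two preparatory lemmas are needed.
The first ensures that most neighbourhoods sample $V$ accurately.
We write $\E_{v\sim a}$ for the average over the edges $(a,v)$ at $a$.

\begin{lemma}\label{lem:sampler}
For every $\nu>0$ and integer $t\ge1$, the above hardness holds, with constant label sets, for instances in which every $p:V\to[0,1]$ satisfies
\begin{equation}\label{eq:sampler}
\E_{a\in U}\big(\E_{v\sim a}\,p(v)-\E_{v\in V}\,p(v)\big)^2\le\frac1{4t}.
\end{equation}
\end{lemma}

\begin{proof}
Replace $V$ by $V^t$ and $[R]$ by $[R]^t$.
For each edge $e=(a,v)$, each position $j\in[t]$ and each tuple whose $j$th entry is $v$, join $a$ to that tuple.
The new map applies $\pi_e$ to the $j$th label.
The new instance is biregular, and it has value $1$ if the old one does.
Conversely, fixing $j$ and the other $t-1$ entries turns a new labelling into an old one, so the value does not increase.

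For $p:V^t\to[0,1]$ with mean $\bar p$, put $p_j(v)=\E[p\mid v_j=v]-\bar p$.
The difference in \eqref{eq:sampler} equals $\frac1t\sum_j\E_{v\sim a}p_j(v)$, where the inner average refers to the old instance.
By Jensen's inequality and biregularity, its mean square is at most $\frac1t\sum_j\E\,p_j^2$.
The functions $p_j(v_j)$ are projections of $p-\bar p$ onto mutually orthogonal subspaces.
Hence $\sum_j\E\,p_j^2\le\operatorname{Var}(p)\le\frac14$.
\end{proof}

The second lemma lets us work with weighted layers.

\begin{lemma}\label{lem:binary}
Let $\bm M^{(1)},\dots,\bm M^{(L)}$ be symmetric nonnegative integer matrices indexed by a set $\Omega$, each with entry sum $N\ge1$, and let $\zeta\in(0,1)$.
In time polynomial in $|\Omega|$, $L$, $N$ and $1/\zeta$, one can construct a multiplex network on a node set $\Omega\times C$ whose layers have density at most $\zeta$ and such that, for every core $\bm y$ and every $k$,
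\[
\big|\E_k[y_iy_j]-\bm x^T\bm M^{(k)}\bm x/N\big|\le\zeta/2 ,
\]
where $x_\omega$ is the average of $\bm y$ over $\{\omega\}\times C$.
\end{lemma}

\begin{proof}
Take a prime $P$ between $16N/\zeta$ and $64N/\zeta$, and let $C=\mathbb F_P^4$.
Join distinct nodes $(\omega,i)$ and $(\omega',j)$ in layer $k$ if the inner product $i\cdot j$ belongs to $\{1,\dots,M^{(k)}_{\omega\omega'}\}$.
For $m\in\mathbb F_P$,
\[
\mathbf 1[i\cdot j=m]-\frac1P=\frac1P\sum_{c\ne0}e^{2\pi\mathrm i\,c(i\cdot j-m)/P}.
\]
For each $c\neq0$, the exponential, viewed as a matrix in $(i,j)$, is $P^2$ times a unitary matrix.
Thus, for $I,J\subseteq C$, the number of pairs in $I\times J$ with $i\cdot j=m$ differs from $|I||J|/P$ by at most $P^6$.
Excluding self-edges removes at most $NP^4$ entries. Therefore
\[
\big|\bm y^T\bm A^{(k)}\bm y-P^7\bm x^T\bm M^{(k)}\bm x\big|\le2NP^6 .
\]
Taking $\bm y=\bm1$ gives $|n_1^{(k)}-NP^7|\le2NP^6$.
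The two ratios in the statement consequently differ by at most $8/P\le\zeta/2$, and $0<\delta_k\le2N/P\le\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Choose $t$ and $\nu$ such that
\begin{equation}\label{eq:params}
t^{-1/2}+(\nu/\zeta)^{1/2}<\zeta^2/2 ,
\end{equation}
and take an instance as in Lemma~\ref{lem:sampler}, again writing $V$ and $[R]$ for its right side and right label set.
Fix a positive integer $D$ for which $\gamma D$ and $uD$ are integers.

\emph{Construction.}
Let $\Omega=V\times\{-1,1\}^R\times[D]$.
An element $(v,\xi,c)$ is \emph{active} if $c\le(1-u)D$.
The inactive elements, which form a fraction $u$ of $\Omega$, will have no edges.
Layers are indexed by pairs $k=(a,z)\in U\times[D]^{R'}$.
For $j\in[R']$, put
\[
\rho_j(z)=\begin{cases}-(1-\gamma)/\gamma,& z_j\le\gamma D,\\ 1,& z_j>\gamma D.\end{cases}
\]
These numbers lie in $[-1,1]$ because $\gamma\ge\frac12$.
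For uniform $z$ they are independent and have mean zero.
A random edge of layer $(a,z)$ is generated from the following independent choices:
\begin{itemize}
\item a uniform edge $e=(a,v)$ at $a$, a uniform $\xi\in\{-1,1\}^R$, and uniform $c,c'\in[(1-u)D]$;
\item independent signs $s_j$, $j\in[R']$, with $\E s_j=\rho_j(z)$;
\item independent signs $\mu_i$, $i\in[R]$, with $\E\mu_i=1-\zeta$.
\end{itemize}
Its endpoints are $(v,\xi,c)$ and $(v,\xi',c')$, where $\xi'_i=\xi_is_{\pi_e(i)}\mu_i$.
This distribution is symmetric.
Its probabilities are multiples of $1/N$, where $N$ is a constant times the degree of $U$, so they form a matrix $\bm M^{(k)}/N$.
The output network is obtained from these matrices by Lemma~\ref{lem:binary}.
For $\bm x\in[0,1]^\Omega$, write
\[
\widetilde\phi_k(\bm x)=\av(\bm x)^2-\bm x^T\bm M^{(k)}\bm x/N .
\]
If $\bm x$ is the vector of averages of a core $\bm y$, then $|\phi_k(\bm y)-\widetilde\phi_k(\bm x)|\le\zeta/2$.

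\emph{Completeness.}
Suppose that $\lambda$ satisfies all edges.
Let $\bm x$ be the indicator of the inactive elements together with the active elements $(v,\xi,c)$ that have $\xi_{\lambda(v)}=1$.
Then $\av(\bm x)=(1+u)/2$.
In layer $(a,z)$, both endpoints of a random edge have value $1$ with probability
\[
\tfrac14\big(1+(1-\zeta)\rho_{\lambda(a)}(z)\big).
\]
Exactly a fraction $\gamma$ of the layers have $z_{\lambda(a)}\le\gamma D$, and in these layers the probability is at most $\frac{2\gamma-1}{4\gamma}+\frac\zeta4$.
The core given by $y_{(\omega,i)}=x_\omega$ therefore establishes (i).

\emph{Soundness.}
Suppose that the value is at most $\nu$, and let $\bm x\in[0,1]^\Omega$ be arbitrary.
Let $f_v(\xi)$ be the average of $x_{(v,\xi,c)}$ over $c\in[(1-u)D]$.
Expand $f_v=\sum_{I\subseteq[R]}\hat f_v(I)\chi_I$, where $\chi_I(\xi)=\prod_{i\in I}\xi_i$.
Put $p_a=\E_{v\sim a}\hat f_v(\emptyset)$ and $p=\E_{v\in V}\hat f_v(\emptyset)$.
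Then $\av(\bm x)\le u+(1-u)p$.

Let $\pi_e^{\rm odd}(I)$ be the set of labels with an odd number of preimages in $I$.
For $J\subseteq[R']$, define
\[
W_a(J)=\E_{e=(a,v)}\sum_{I:\ \pi_e^{\rm odd}(I)=J}(1-\zeta)^{|I|}\hat f_v(I)^2,
\qquad
\Psi_a(s)=\sum_{J\ne\emptyset}W_a(J)\chi_J(s).
\]
Averaging over $\xi$ and $\mu$ and using the orthogonality of the characters gives, for $k=(a,z)$,
\[
\bm x^T\bm M^{(k)}\bm x/N=W_a(\emptyset)+\E[\Psi_a(s)\mid z].
\]
All terms of $W_a(\emptyset)$ are nonnegative.
Keeping only $I=\emptyset$ yields $W_a(\emptyset)\ge p_a^2\ge p^2-2|p_a-p|$.
Moreover,
\[
\big(u+(1-u)p\big)^2-p^2=u(1-p)\big(u+(2-u)p\big)\le\frac u{2-u},
\]
because $(2-u)(1-p)$ and $u+(2-u)p$ are nonnegative and sum to $2$.
Consequently,
\begin{equation}\label{eq:sound}
\widetilde\phi_k(\bm x)\le\frac{u}{2-u}+\mathrm{err}_k,
\qquad
\mathrm{err}_k=2|p_a-p|+\E\big[\,|\Psi_a(s)|\ \big|\ z\big].
\end{equation}

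We bound $\Psi_a$ by constructing a random labelling, as in \cite{Has}.
Each $a\in U$ picks a set $J$ with probability $W_a(J)$, and then a uniform label in $J$.
Independently, each $v\in V$ picks a set $I$ with probability $\hat f_v(I)^2$, and then a uniform label in $I$.
By Parseval's identity, these probabilities sum to at most $1$.
If no set or the empty set is picked, the label is arbitrary.
When $\pi_e^{\rm odd}(I)=J\ne\emptyset$, every label in $J$ has a preimage in $I$, so $e$ is satisfied with probability at least $1/|I|\ge\zeta(1-\zeta)^{|I|}$.
Therefore
\[
\nu\ \ge\ \zeta\,\E_{a}\sum_{J\ne\emptyset}W_a(J)^2 .
\]
When $z$ is uniform, $s$ is uniform on $\{-1,1\}^{R'}$, because the $\rho_j(z)$ are independent with mean zero.
The last inequality thus says that $\E_{a,z,s}\Psi_a(s)^2\le\nu/\zeta$.
Together with \eqref{eq:sampler}, the Cauchy--Schwarz inequality and \eqref{eq:params}, this gives
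\[
\frac1L\sum_k\mathrm{err}_k\le t^{-1/2}+(\nu/\zeta)^{1/2}<\zeta^2/2 .
\]
Hence fewer than $\zeta L$ layers have $\mathrm{err}_k\ge\zeta/2$.
Applying this to the vector of averages of an arbitrary core, \eqref{eq:sound} establishes (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}[Proof of part (a)]
Define the linear form $\psi_k(\bm x)=\av(\bm x)-\E_k[x_i]$.
Expanding \eqref{eq:score} gives
\begin{equation}\label{eq:expand}
\phi_k\big(\tfrac12(\bm1+\bm x)\big)=\tfrac12\psi_k(\bm x)+\tfrac14\phi_k(\bm x)\qquad(\bm x\in\R^n).
\end{equation}
Let $\bm y$ be a $(\tau,\gamma)$-core and put $\bm s=2\bm y-\bm1$.
We claim that
\begin{equation}\label{eq:dichotomy}
\frac1L\sum_k\phi_k(\bm s)\ge2\Delta\qquad\text{or}\qquad\frac1L\sum_k|\psi_k(\bm s)|\ge\Delta .
\end{equation}

Suppose first that $\gamma\le\frac12$.
Then $\Delta=\gamma(\tau-\frac14)$, so $\tau>\frac14$ and $p=\av(\bm y)\ge\sqrt\tau>\frac12$.
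From $y_iy_j\ge y_i+y_j-1$ we obtain
\[
\phi_k(\bm y)\le(1-p)^2+\psi_k(\bm s)\le\tfrac14+\psi_k(\bm s).
\]
Every informative layer therefore has $\psi_k(\bm s)\ge\tau-\frac14$, and the second alternative holds.

Suppose next that $\gamma>\frac12$.
By \eqref{eq:expand}, the quantity $\frac12|\psi_k(\bm s)|+\frac14\phi_k(\bm s)$ is at least $\tau$ in the informative layers.
It is at least $-\frac14$ in all layers, since $\phi_k(\bm s)\ge-1$.
Its average is thus at least $\gamma\tau-(1-\gamma)/4=\Delta$, which proves \eqref{eq:dichotomy}.

We now use the standard relaxations of the two expressions in \eqref{eq:dichotomy} \cite{CW,AN}, with truncated Gaussian rounding.
For a family $\bm V=(\bm v_i)$ of vectors of norm at most $1$, put
\[
\phi_k(\bm V)=\Big\|\frac1n\sum_i\bm v_i\Big\|^2-\E_k\langle\bm v_i,\bm v_j\rangle,
\qquad
\psi_k(\bm V)=\frac1n\sum_i\bm v_i-\E_k[\bm v_i].
\]
Maximise $\sum_k\phi_k(\bm V)$, and separately maximise $\sum_k\langle\bm w_k,\psi_k(\bm V)\rangle$ over $\bm V$ and $\|\bm w_k\|\le1$.
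Both problems are semidefinite programs.
By \eqref{eq:dichotomy}, one of them yields $\bm V$ with
\begin{equation}\label{eq:vecdich}
\frac1L\sum_k\phi_k(\bm V)\ge2\Delta\qquad\text{or}\qquad\frac1L\sum_k\|\psi_k(\bm V)\|\ge\Delta .
\end{equation}
Let $t=\Delta/20$ and $G_i=\langle\bm g,\bm v_i\rangle$ for a standard Gaussian vector $\bm g$.
Let $x_i$ be the point of $[-1,1]$ nearest to $tG_i$, and put $\bm r=\frac12(\bm1+\bm x)$.
We have $|x_i|\le t|G_i|$ and $|x_i-tG_i|\le t^3|G_i|^3$, while $\E|G_i|^3\le2$ and $\E G_i^4\le3$.
By \eqref{eq:expand},
\[
\phi_k(\bm r)=\frac t2\psi_k(\bm G)+\frac{t^2}4\phi_k(\bm G)+Z_k,
\qquad \E|Z_k|\le2t^3+3t^4\le5t^3 .
\]
Here $\E\phi_k(\bm G)=\phi_k(\bm V)$ and $\E|\phi_k(\bm G)|\le2$, and $\psi_k(\bm G)$ is a centred normal variable with standard deviation $\|\psi_k(\bm V)\|$.
Hence
\[
\E\,\phi_k(\bm r)_+\ \ge\ \max\Big\{\frac{t^2}4\phi_k(\bm V)-5t^3,\ \ \frac t6\|\psi_k(\bm V)\|-t^2\Big\}.
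\]
In either case of \eqref{eq:vecdich}, the average of the left side over $k$ is at least $\Delta^3/1600=4\varepsilon$.

Draw $\bm y'$ with independent Bernoulli entries of mean $\bm r$, and put $Z=\frac1L\sum_k\phi_k(\bm y')_+$.
By \eqref{eq:indep} and Jensen's inequality, $\E Z\ge4\varepsilon$.
Since $Z\le1$, we have $Z\ge2\varepsilon$ with probability at least $2\varepsilon$.
In that event, $\bm y'$ has score at least $\varepsilon$ in at least $\varepsilon L$ layers.
The algorithm repeats the rounding until this happens.
\end{proof}

\begin{proof}[Proof of part (b)]
If $\Delta\le0$, then $\tau\le\frac14$ and $\gamma\le\gamma_0$, where $\gamma_0=1/(1+4\tau)\in[\frac12,1)$.
Note that
\[
\frac14-\frac{2\gamma_0-1}{4\gamma_0}=\tau.
\]
Choose a rational $u\in(0,1)$ with $u<\varepsilon/2$.
For a rational $\gamma'\in[\gamma_0,1)$ sufficiently close to $\gamma_0$, we have
\[
\frac{(1+u)^2}4-\frac{2\gamma'-1}{4\gamma'}>\tau
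\qquad\text{and}\qquad
\frac u{2-u}<\frac\varepsilon2 .
\]
The claim follows from Proposition~\ref{prop:reduction} with $\gamma'$, $u$ and sufficiently small $\zeta$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AN} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{AM} P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. \emph{Comput. Complexity} 18, 2009.
\bibitem{Bat} F. Battiston, J. Guillon, M. Chavez, V. Latora and F. De Vico Fallani. Multiplex core-periphery organization of the human connectome. \emph{J. R. Soc. Interface} 15, 2018.
\bibitem{BST} K. Bergermann, M. Stoll and F. Tudisco. A nonlinear spectral core-periphery detection method for multiplex networks. arXiv:2310.19697, 2023.
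\bibitem{BT} K. Bergermann and F. Tudisco. Core-periphery detection in multilayer networks. arXiv:2412.04179, 2024.
\bibitem{BKS} A. Bhangale, S. Kopparty and S. Sachdeva. Simultaneous approximation of constraint satisfaction problems. \emph{Proc. ICALP}, 2015.
\bibitem{BE} S. P. Borgatti and M. G. Everett. Models of core/periphery structures. \emph{Social Networks} 21, 2000.
\bibitem{Chan} S. O. Chan. Approximation resistance from pairwise-independent subgroups. \emph{J. ACM} 63, 2016.
\bibitem{CMM} M. Charikar, K. Makarychev and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. \emph{ACM Trans. Algorithms} 5, 2009.
\bibitem{CSV} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. \emph{Proc. STOC}, 2017.
\bibitem{CW} M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. \emph{Proc. FOCS}, 2004.
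\bibitem{Fei} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{FK} U. Feige and J. Kilian. Two-prover protocols---low error at affordable rates. \emph{SIAM J. Comput.} 30, 2000.
\bibitem{Has} J. H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM} 48, 2001.
\bibitem{HHT} C. F. Higham, D. J. Higham and F. Tudisco. Testing a QUBO formulation of core-periphery partitioning on a quantum annealer. arXiv:2201.01543, 2022.
\bibitem{NT} G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. \emph{Math. Program.} 8, 1975.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{TH} F. Tudisco and D. J. Higham. A nonlinear spectral method for core-periphery detection in networks. \emph{SIAM J. Math. Data Sci.} 1, 2019.
\end{thebibliography}

\end{document}
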